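\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks
\newcommand{\dt}{\delta_t}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\Crit}{\mathcal C}
\newcommand{\err}{\mathcal E}
\newcommand{\N}{\mathcal N}
\newcommand{\yd}{\widehat y}

\begin{document}

\title[Convergence rates for the OCP for the CH equation]
{Convergence Rates of Finite Difference Schemes for the Optimal Control of the
Cahn--Hilliard Equation Without Second Order Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{65M06, 65M12, 65M15, 49M41}
\keywords{Optimal control problem, Cahn--Hilliard equation, convergence analysis,
degenerate minimizer, {\L}ojasiewicz inequality.}

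\begin{abstract}
We analyze three finite difference schemes of Garai and Mandal for the optimality
system of a distributed optimal control problem (OCP) for the Cahn--Hilliard (CH)
equation. We treat the cubic nonlinearity on the unit cube in dimension $d\le3$, with
sufficiently smooth data of any size. No second order condition and no relation
between the step sizes $\dt$ and $h$ is assumed. On fine meshes each scheme is
solvable. All solutions of the nonlinear scheme, and all uniformly bounded solutions
of the two linearized schemes, lie within $C(\dt+h^2)^\theta$ of the set of exact
solutions in the maximum norm, where $\theta\in(0,1]$ depends on the data. For an
open dense set of targets, $\theta=1$. No exponent is valid for all data: for each
scheme and each odd $m\ge3$ we construct a smooth one-dimensional problem with a
unique optimal control for which the smallest error has exact order
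$(\dt+h^2)^{1/m}$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\Omega=(0,1)^d$ with $d\le3$, and let $Q=\Omega\times(0,T)$. We study the optimal
control problem (OCP)
\begin{equation}\label{OCP}
\min_{u\in L^2(Q)}\ \frac12\int_Q(y-\yd)^2\,dx\,dt+\frac\lambda2\int_Qu^2\,dx\,dt,
\end{equation}
in which the state $y$ obeys the Cahn--Hilliard (CH) equation
\begin{equation}\label{state}
\begin{cases}
y_t=\Delta f(y)-\epsilon^2\Delta^2y+u&\text{in }Q,\\
\partial_\nu y=\partial_\nu\Delta y=0&\text{on }\partial\Omega\times(0,T),\\
y(\cdot,0)=y_0.
\end{cases}
\end{equation}
Here $f(y)=y^3-y$, the target $\yd$ is given, and $\epsilon,\lambda,T>0$. The first
order optimality system consists of \eqref{state}, the adjoint equation
\begin{equation}\label{adjoint}
\begin{cases}
-p_t=f'(y)\Delta p-\epsilon^2\Delta^2p+\yd-y&\text{in }Q,\\
\partial_\nu p=\partial_\nu\Delta p=0&\text{on }\partial\Omega\times(0,T),\\
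p(\cdot,T)=0,
\end{cases}
\end{equation}
and the relation
\begin{equation}\label{opt}
p=\lambda u.
\end{equation}

The CH equation models phase separation in a binary mixture \cite{CH}, and the control
is meant to steer this process towards $\yd$. Because $f$ is nonlinear, the OCP need
not be convex. Tracking problems of this kind may have several minimizers
\cite{ChH,Pi}, and the Hessian at a minimizer may be singular. An error analysis valid
for all smooth data has to allow for both possibilities.

We now review the related literature. Optimal controls and first order conditions for
the CH equation are studied in \cite{HW}, second order conditions in \cite{CS}, and a
time-discrete diffuse interface model in \cite{GHK}. The work closest to ours is that
of Garai and Mandal \cite{GM}. They introduce the schemes $\mathbf S1$--$\mathbf S3$
recalled below. For $d=1$, smooth solutions and bounded $f'$, their Theorems 3.2--3.4
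state that
\begin{equation}\label{GMest}
\max_n\big\{\|y^n-Y^n\|_{\infty,h}+\|p^n-P^n\|_{\infty,h}\big\}\le C(\dt+h^2).
\end{equation}
Their argument applies Gronwall's lemma forward in time to both errors, although the
adjoint error propagates backward from $t=T$.

Error estimates for other nonconvex control problems usually concern discrete
solutions near a local minimizer that satisfies a second order sufficient condition.
See \cite{ACT,NV} and, for the Allen--Cahn equation, \cite{CP}. The estimates of
\cite{ADH} rest on a sufficient condition for global optimality. Li and Milz \cite{LM}
dispense with such conditions, but they estimate a criticality measure and not the
distance to a solution. We know of no convergence rate for the solutions of a
discretization of \eqref{state}--\eqref{opt} that covers degenerate critical points.

We prove the following for the cubic nonlinearity, for data satisfying the regularity
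assumption \eqref{data}, and for $\dt+h^2$ small.
\begin{enumerate}
\item Each scheme has a solution. Every solution of $\mathbf S1$, and every uniformly
bounded solution of $\mathbf S2$ or $\mathbf S3$, is within $C(\dt+h^2)^\theta$ of an
exact solution, for some $\theta\in(0,1]$ depending on the data. Every strict local
minimizer is approximated at this rate (Theorem \ref{thm:main}).
\item Near each nondegenerate critical point, minimizing or not, there is exactly one
such discrete solution, and it satisfies \eqref{GMest}. For an open dense set of
targets all critical points are nondegenerate (Theorem \ref{thm:nondeg}).
\item The dependence of $\theta$ on the data cannot be removed. For each scheme and each
odd $m\ge3$ there is a smooth problem with $d=1$ and a unique optimal control whose
smallest error has exact order $(\dt+h^2)^{1/m}$ (Theorem \ref{thm:sharp}). The
parameters $T$ and $\lambda$ in these examples are large and depend on $m$. In
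particular, \eqref{GMest} is false without an additional hypothesis.
\end{enumerate}

The main new ingredients are an a priori bound for \emph{all} solutions of the
optimality system and of $\mathbf S1$, and the construction of the degenerate
examples. The other tools are classical. We use the inequalities of {\L}ojasiewicz
\cite{Lo} through the reduction of Simon \cite{Si}, degree theory for gradient maps
\cite{Am}, a local uniqueness argument in the spirit of \cite{BRR}, and transversality
as in \cite{Sm,ST}. Fractional rates caused by degeneracy are familiar from the
approximation of non-semisimple eigenvalues \cite{Os}.

Section \ref{sec:schemes} fixes the notation and recalls the schemes. Section
\ref{sec:conv} contains the convergence results, and Section \ref{sec:sharp} shows
their sharpness.

\section{Notation and Difference Schemes}\label{sec:schemes}

Let $A=-\Delta$ with Neumann conditions. Its eigenfunctions are
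$\phi_k(x)=\prod_i\cos(\pi k_ix_i)$, $k\in\mathbb N_0^d$, with eigenvalues
$\mu_k=\pi^2|k|^2$. For $s\in\R$, let $W^s$ be the space of series
$v=\sum_kv_k\phi_k$ with
\[
|v|_s=\sum_k(1+|k|)^s|v_k|<\infty .
\]
For functions of time we put $\|v\|_s=\sup_t|v(t)|_s$, and for pairs we add the norms.
These norms interpolate by H\"older's inequality, and $W^s\subset W^{s'}$ is compact
for $s'<s$. The product $\phi_k\phi_l$ is a convex combination of functions $\phi_n$
with $||n|-|l||\le|k|$. Since $d\le3$, we have
\begin{equation}\label{alg}
\|v\|_{L^\infty}\le|v|_0,\qquad|vw|_s\le|v|_{|s|}|w|_s,\qquad
|v|_{-7/4}\le C\|v\|_{L^2}.
\end{equation}
Throughout we assume
\begin{equation}\label{data}
y_0\in W^{9/2},\qquad\yd\in\mathcal T:=C^1([0,T];C^{2d}(\overline\Omega)).
\end{equation}
Integration by parts shows that the first condition holds for every
$y_0\in C^\infty(\overline\Omega)$ satisfying the boundary conditions in \eqref{state}.
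It also gives $|\yd_k|+|\partial_t\yd_k|\le C\prod_i(1+k_i)^{-2}$, so that
$\yd\in C^1([0,T];W^{3/4})$. No boundary condition is imposed on $\yd$.

We recall some standard facts; cf.\ \cite{EZ,Tr}. The space
\[
\mathbb V=H^1(0,T;L^2(\Omega))\cap L^2(0,T;D(A^2))
\]
embeds in $C([0,T];D(A))\subset C([0,T];W^0)$, and compactly in $L^2(Q)$. For
$u\in L^2(Q)$, equations \eqref{state} and \eqref{adjoint} have unique solutions
$y_u,p_u\in\mathbb V$, which are bounded on bounded sets of controls. Indeed, the energy
identity bounds $f(y_u)$ in $L^\infty(0,T;L^2)$, parabolic smoothing then bounds $y_u$
in $L^\infty(Q)$, and maximal regularity gives the bounds in $\mathbb V$. The equations
are polynomial and $D(A)$ is an algebra. By the implicit function theorem,
$u\mapsto(y_u,p_u)$ is therefore real analytic. The reduced cost $j(u)$, given by
\eqref{OCP} with $y=y_u$, is analytic and coercive, and its gradient
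\[
\nabla j(u)=\lambda u-p_u
\]
is a compact perturbation of $\lambda I$. The solutions of \eqref{state}--\eqref{opt}
are described by
\[
\Crit=\{u:\nabla j(u)=0\},\qquad\mathcal Z=\{(y_u,p_u):u\in\Crit\}.
\]
We call $u\in\Crit$ \emph{nondegenerate} if $\nabla^2j(u)$ is injective, and hence
invertible. With $(y,p)=(y_u,p_u)$, a function $q$ lies in $\ker\nabla^2j(u)$ exactly
when there is $z$ such that
\begin{equation}\label{lin}
\begin{aligned}
z_t+\epsilon^2A^2z+A(f'(y)z)&=q/\lambda,&z(0)&=0,\\
-q_t+\epsilon^2A^2q+f'(y)Aq+f''(y)zAp+z&=0,&q(T)&=0.
\end{aligned}
\end{equation}

Let $h=1/N$, $\dt=T/N_t$, $t_n=n\dt$, and
\[
\eta=\dt+h^2 .
\]
The grid is $h\{0,\dots,N\}^d$. Let $A_h=-\Delta_h$ be the central difference
Laplacian, with the Neumann conditions imposed by even reflection. We write
$(\cdot,\cdot)_h$ and $\|\cdot\|_h$ for the trapezoidal inner product and its norm,
and $\|\cdot\|_{\infty,h}$ for the maximum norm on the grid. Further,
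$\overline V=(V,1)_h$ and $|V|_{s,h}=\|A_h^{s/2}(V-\overline V)\|_h$.

We identify a grid function with its interpolant in
$\mathcal V_h=\operatorname{span}\{\phi_k:k_i\le N\}$. Then
$\|V\|_{L^2}\le\|V\|_h$, and $A_h\phi_k=\mu_{k,h}\phi_k$ with
\[
\mu_{k,h}=\frac4{h^2}\sum_i\sin^2\frac{\pi k_ih}2,\qquad
\frac4{\pi^2}\mu_k\le\mu_{k,h}\le\mu_k,\qquad\mu_k-\mu_{k,h}\le\frac{h^2}{12}\mu_k^2 .
\]
The interpolation operator $I_h$ maps $\phi_k$ to $\phi_{k'}$, where
$k_i'=\operatorname{dist}(k_i,2N\mathbb Z)\le k_i$. Hence, for $s,r\ge0$,
\begin{equation}\label{interp}
|I_hv|_s\le|v|_s,\qquad|I_hv-v|_s\le2h^r|v|_{s+r},\qquad
\|I_h\yd-\yd\|_{-7/2}\le Ch^2 .
\end{equation}
For the last bound, note that every coefficient of $I_h\yd-\yd$ is $O(h^2)$ by the
decay of $\yd_k$, and that $(1+|k|)^{-7/2}$ is summable.

With $d_tV^n=(V^{n+1}-V^n)/\dt$ and $\widehat Y^n=I_h\yd(t_n)$, the schemes of
\cite{GM} read
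\begin{align}
d_tY^n+\epsilon^2A_h^2Y^{n+1}+A_hI_h\Phi(Y^n,Y^{n+1})&=P^n/\lambda,\label{dstate}\\
-d_tP^n+\epsilon^2A_h^2P^n+I_h\big(f'(Y^n)A_hP^n\big)&=\widehat Y^{n+1}-Y^{n+1},
\label{dadj}
\end{align}
for $0\le n<N_t$, with $Y^0=I_hy_0$ and $P^{N_t}=0$. The function
$\Phi(\alpha,\beta)$ is
\[
\beta^3-\beta\ \ (\mathbf S1),\qquad\alpha^2\beta-\alpha\ \ (\mathbf S2),\qquad
\alpha^3-3\alpha+2\beta\ \ (\mathbf S3),
\]
so that $\Phi(\alpha,\alpha)=f(\alpha)$. We denote by $Y,P$ the piecewise linear
interpolants in time, and by $U=P/\lambda$ the computed control. A discrete solution is
called \emph{$R$-bounded} if $\max_n\|Y^n\|_{\infty,h}\le R$. Its error with respect to
$u\in\Crit$ is
\[
\err(u)=\max_n\big\{\|y_u(t_n)-Y^n\|_{\infty,h}+\|p_u(t_n)-P^n\|_{\infty,h}\big\}.
\]
Constants never depend on $\dt$ or $h$.

\section{Convergence of the Schemes}\label{sec:conv}

We first show that discrete solutions are bounded and nearly critical. Analyticity then
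turns near criticality into an error estimate. We start with two elementary tools.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $s\in\R$ and $0\le r<4$. If $v_t+\epsilon^2A^2v=g$, then
$\|v\|_{s+r}\le|v(0)|_{s+r}+C\|g\|_s$. The same holds for
$d_tV^n+\epsilon^2A_h^2V^{n+1}=g^n$ in $\mathcal V_h$, and for both equations with time
reversed.
\end{lemma}

\begin{proof}
Use Duhamel's formula and the following bounds, valid for $0<t,t_n\le T$:
\[
(1+|k|)^re^{-t\epsilon^2\mu_k^2}\le Ct^{-r/4},\qquad
\frac{(1+|k|)^r}{(1+\dt\epsilon^2\mu_{k,h}^2)^n}
\le\frac{(1+|k|)^r}{1+t_n\epsilon^2\mu_{k,h}^2}\le Ct_n^{-r/4}.\qedhere
\]
\end{proof}

\begin{lemma}[Gronwall inequality]\label{lem:gron}
Let $\varphi,\varpi\ge0$ be bounded measurable functions on an interval, possibly
unbounded, with $\sup\varpi+\int\varpi\le K$. If
\[
\varphi(t)\le a+\int_{r<t}\big(1+(t-r)^{-1/2}\big)\varpi(r)\varphi(r)\,dr,
\]
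then $\varphi\le C(K)a$.
\end{lemma}

\begin{proof}
By H\"older's inequality, the cube of the integral is at most
$C(K)\int_{r<t}\varpi\varphi^3$. Apply the usual Gronwall lemma to $\varphi^3$.
\end{proof}

Let $X=C([0,T];W^3)^2$. Let $X_*$ consist of the $w\in C([0,T];W^{9/2})^2$ that are
Lipschitz in time with values in $W^{1/2}$, with norm
$\|w\|_*=\|w\|_{9/2}+\|w_t\|_{1/2}$. The embedding $X_*\subset X$ is compact. For
$w=(y,p)\in X$, define $\K w=(\check y,\check p)$ by
\begin{align*}
\check y_t+\epsilon^2A^2\check y&=-Af(y)+p/\lambda,&\check y(0)&=y_0,\\
-\check p_t+\epsilon^2A^2\check p&=-f'(y)Ap+\yd-y,&\check p(T)&=0.
\end{align*}
Writing $y^n=y(t_n)$ and $p^n=p(t_n)$, define $\K_hw=(\check Y,\check P)$ as the
piecewise linear interpolant of the solution of
\begin{align*}
d_t\check Y^n+\epsilon^2A_h^2\check Y^{n+1}&=-A_hI_h\Phi(y^n,y^{n+1})+I_hp^n/\lambda,\\
-d_t\check P^n+\epsilon^2A_h^2\check P^n
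&=I_h\big(-f'(y^n)A_hI_hp^n+\yd(t_{n+1})-y^{n+1}\big),
\end{align*}
with $\check Y^0=I_hy_0$ and $\check P^{N_t}=0$. The fixed points of $\K_h$ are the
discrete solutions. Finally, let $\K^\sharp w=(y_{p/\lambda},p_{p/\lambda})$.

\begin{lemma}[Regularity and consistency]\label{lem:cons}
\leavevmode
\begin{enumerate}
\item[(i)] The maps $\K,\K_h,\K^\sharp$ are continuous on $X$. They send bounded subsets
of $X$ to bounded subsets of $X_*$, uniformly in $\dt$ and $h$. The map $u\mapsto p_u$
is continuous and compact from $L^2(Q)$ to $C([0,T];W^3)$. The set of fixed points of
$\K$ is $\mathcal Z$.
\item[(ii)] If $\|w\|_*\le R$, then $\|\K_hw-\K w\|_0\le C_R\eta$ and
$\|\K_hw-\K w\|_3\le C_R\eta^{1/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The maps $\K$ and $\K_h$ are polynomial. For $w$ bounded in $X$, their source terms
are bounded in $W^{3/4}$ by \eqref{alg} and \eqref{interp}. Lemma \ref{lem:smooth} with
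$r=15/4$ gives the bound in $W^{9/2}$, and the equations then bound the time
derivatives.

For $u$ bounded in $L^2(Q)$, the source term $-f'(y_u)Ap_u+\yd-y_u$ is bounded in
$C([0,T];L^2)$, and hence in $W^{-7/4}$. Two applications of Lemma \ref{lem:smooth}
bound $\|p_u\|_2$ and then $\|p_u\|_{7/2}$, and the equation bounds
$\|\partial_tp_u\|_{-1/2}$. This gives compactness. If $\|u\|_3$ is also bounded, we
obtain in turn bounds for $\|y_u\|_{3/2}$, $\|y_u\|_3$ and $\|(y_u,p_u)\|_*$.
Continuity follows from continuity in $\|\cdot\|_0$ by interpolation. In particular
$\mathcal Z\subset X$. Since $X_*\subset\mathbb V^2$, the last claim follows.

(ii) On $(t_n,t_{n+1})$ we have $\check Y_t=d_t\check Y^n$ and
\[
|A^2\check Y-A_h^2\check Y^{n+1}|_{-7/2}
\le C\dt\|\check Y_t\|_{1/2}+Ch^2\|\check Y\|_{5/2}\le C\eta .
\]
The same holds for $A^2\check P-A_h^2\check P^n$. Next, with $G=\Phi(y^n,y^{n+1})$,
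\[
A_hI_hG-Af(y)=(A_h-A)I_hG+A(I_h-I)G+A(G-f(y))
\]
is $O(\eta)$ in $W^{-2}$, and so is $A_hI_hp^n-Ap$. By \eqref{alg} and \eqref{interp},
each of the three terms in
\begin{multline*}
I_h\big(f'(y^n)A_hI_hp^n\big)-f'(y)Ap=(I_h-I)\big(f'(y^n)A_hI_hp^n\big)\\
+f'(y^n)(A_hI_hp^n-Ap)+(f'(y^n)-f'(y))Ap
\end{multline*}
is then $O(\eta)$ in $W^{-2}$. The remaining differences of source terms are $O(\eta)$
in $W^{-7/2}$ by \eqref{interp}, and $|I_hy_0-y_0|_0\le Ch^2$. Lemma \ref{lem:smooth}
with $r=7/2$, applied to $\K_hw-\K w$, proves the first estimate. The second follows by
interpolation with (i).
\end{proof}

The next lemma replaces the assumption that $f'$ is bounded. The point is that the term
$3y^2$ in $f'(y)$ absorbs the coupling term $y$ in the adjoint equation.

\begin{lemma}[A priori bounds]\label{lem:apriori}
\leavevmode
\begin{enumerate}
\item[(i)] The set $\Crit$ is compact in $L^2(Q)$, and bounded uniformly for $\yd$ in
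bounded subsets of $\mathcal T$. The set $\mathcal Z$ is bounded in $X_*$.
\item[(ii)] There is $R_0>\sup_{(y,p)\in\mathcal Z}\|y\|_0$ such that, for small $\dt$,
every solution of $\mathbf S1$ is $R_0$-bounded.
\item[(iii)] For each scheme, each $R$ and small $\dt$, every $R$-bounded solution
satisfies $\|(Y,P)\|_*\le C_R$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with (ii). Put $Z^n=Y^n-\overline Y^n$, $G^n=A_hP^n$ and
$S=\max_n|P^n|_{1,h}^2$.

\emph{Step 1: the state.} Since $(a^3-b^3)(a-b)\ge\frac14(a-b)^4$ and $Z^n$ has mean
zero, we have $((Y^n)^3,Z^n)_h\ge\frac14\|(Z^n)^2\|_h^2$. Test \eqref{dstate} with
$A_h^{-1}Z^{n+1}$ and use $\|Z\|_h^2\le|Z|_{1,h}|Z|_{-1,h}$. This gives
\[
d_t|Z^n|_{-1,h}^2+\frac1\dt|Z^{n+1}-Z^n|_{-1,h}^2+\frac12\|(Z^{n+1})^2\|_h^2
\le C\big(|Z^{n+1}|_{-1,h}^2+S\big).
\]
By the discrete Gronwall lemma,
\begin{equation}\label{step1}
\sum_n|Z^{n+1}-Z^n|_{-1,h}^2+\dt\sum_n\|(Z^n)^2\|_h^2\le C(1+S).
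\end{equation}

\emph{Step 2: the adjoint.} Test \eqref{dadj} with $G^n$, which has mean zero. We have
$(f'(Y^n)G^n,G^n)_h=3\|Y^nG^n\|_h^2-\|G^n\|_h^2$ and
$\|G^n\|_h^2\le|P^n|_{1,h}|P^n|_{3,h}$. Moreover,
\[
|(Y^{n+1},G^n)_h|\le\|Y^nG^n\|_h+|Z^{n+1}-Z^n|_{-1,h}|P^n|_{3,h}.
\]
Young's inequality yields
\[
-d_t|P^n|_{1,h}^2+\epsilon^2|P^n|_{3,h}^2+\|Y^nG^n\|_h^2
\le C\big(1+|P^n|_{1,h}^2+|Z^{n+1}-Z^n|_{-1,h}^2\big).
\]
Apply Gronwall's lemma backward from $P^{N_t}=0$ and use \eqref{step1}. We obtain
\begin{equation}\label{step2}
S+\dt\sum_n\big(\|G^n\|_h^2+\|Y^nG^n\|_h^2\big)\le C+C\dt(1+S).
\end{equation}
For small $\dt$, the left sides of \eqref{step1} and \eqref{step2} are thus bounded.

\emph{Step 3: the means.} These satisfy
\[
d_t\overline Y^n=\overline P^n/\lambda,\qquad
-d_t\overline P^n=g^n-\overline Y^{n+1},\qquad
g^n=(\widehat Y^{n+1},1)_h-3((Y^n)^2,G^n)_h .
\]
From $(Y^n)^2=(\overline Y^n)^2+2Y^nZ^n-(Z^n)^2$ we get
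\[
((Y^n)^2,G^n)_h=2(Z^n,Y^nG^n)_h-((Z^n)^2,G^n)_h .
\]
Hence $\dt\sum_n|g^n|\le C$ by Steps 1 and 2. Let
$K^2=\dt\sum_n\big[(\overline Y^{n+1})^2+(\overline P^n)^2/\lambda\big]$. The two
equations give $|\overline Y^n|+|\overline P^n|\le C(1+K)$. Summing
$d_t(\overline Y^n\overline P^n)$ over $n$ gives
\[
K^2=-\overline Y^0\overline P^0+\dt\sum_ng^n\overline Y^{n+1}\le C(1+K).
\]
So $K\le C$, and therefore $\max_n\|P^n\|_h\le C$.

\emph{Step 4: the energy.} Let
$E^n=\frac{\epsilon^2}2|Y^n|_{1,h}^2+\frac14\|(Y^n)^2-1\|_h^2$ and
$M=\epsilon^2A_hY^{n+1}+I_hf(Y^{n+1})$, so that $d_tY^n=U^n-A_hM$. Since $f'\ge-1$,
\[
d_tE^n+\frac{\epsilon^2\dt}2|d_tY^n|_{1,h}^2+|M|_{1,h}^2
\le\frac\dt2\|d_tY^n\|_h^2+(U^n,M)_h .
\]
Here $\|d_tY^n\|_h^2\le\|U^n\|_h^2+2|M|_{1,h}|d_tY^n|_{1,h}$. Since
$|\overline M|\le C(1+E^{n+1})$, we also have
$(U^n,M)_h\le\frac12|M|_{1,h}^2+C(1+E^{n+1})$. For $\dt\le\epsilon^2$ it follows that
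$d_tE^n\le C(1+E^{n+1})$, so $E^n\le C$ for small $\dt$. The discrete Sobolev embedding
of $H^1$ in $L^6$ gives $\|f(Y^n)\|_h\le C$. By \eqref{alg}, the source terms in
\eqref{dstate} are bounded in $W^{-15/4}$. Lemma \ref{lem:smooth} gives $\|Y\|_0\le C$.

Steps 1--3 apply equally to a solution of \eqref{state}--\eqref{opt}, with derivatives
and integrals in place of differences and sums, and without the terms
$Z^{n+1}-Z^n$. They bound $\Crit$ in $L^2(Q)$. Since $u=p_u/\lambda$ on $\Crit$,
Lemma \ref{lem:cons}(i) gives (i). Enlarging the constant of Step 4 gives (ii).

For (iii), test \eqref{dadj} with $P^n$ and use $|f'(Y^n)|\le C_R$. This gives
$\|P^n\|_h\le C_R$. As at the end of Step 4, $\|Y\|_0\le C_R$. By Lemma
\ref{lem:smooth} and interpolation,
\[
\|P\|_3\le C_R(1+\|P\|_2)\le\tfrac12\|P\|_3+C_R(1+\|P\|_{-7/4}),
\]
so $\|P\|_3\le C_R$. Two more applications of Lemma \ref{lem:smooth} bound
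$\|Y\|_{3/2}$ and $\|Y\|_3$. Finally, $(Y,P)=\K_h(Y,P)$, and Lemma \ref{lem:cons}(i)
applies.
\end{proof}

\begin{lemma}[Approximate criticality]\label{lem:crit}
For small $\eta$, every $R$-bounded solution satisfies
\begin{equation}\label{crit}
\|Y-y_U\|_0+\|P-p_U\|_0\le C_R\eta,\qquad\|\nabla j(U)\|_{L^2(Q)}\le C_R\eta .
\end{equation}
Moreover, for $u\in\Crit$ and $\|U-u\|_{L^2(Q)}$ small in the first inequality,
\begin{equation}\label{equiv}
\err(u)\le C_R\big(\eta+\|U-u\|_{L^2(Q)}\big),\qquad
\|U-u\|_{L^2(Q)}\le C\big(\eta+\err(u)\big).
\end{equation}
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:cons} and \ref{lem:apriori}, $(Y,P)=\K(Y,P)+(\rho_1,\rho_2)$ with
$\|\rho_i\|_0\le C\eta$. Put $e_1=Y-y_U$ and $e_2=P-p_U$. Then
\begin{align*}
e_1(t)&=\rho_1(t)-\int_0^te^{-(t-r)\epsilon^2A^2}A\big(f(Y)-f(y_U)\big)\,dr,\\
e_2(t)&=\rho_2(t)-\int_t^Te^{-(r-t)\epsilon^2A^2}
\big[f'(Y)Ae_2+(f'(Y)-f'(y_U))Ap_U+e_1\big]\,dr .
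\end{align*}
In $W^{-2}$, the source terms are bounded by $C|e_1|_0$ and by $C(|e_1|_0+|e_2|_0)$
respectively. Apply Lemma \ref{lem:gron} forward to $e_1$ and then backward to $e_2$.
Since $\nabla j(U)=e_2$, this proves \eqref{crit}.

The first part of \eqref{equiv} follows because $v\mapsto(y_v,p_v)$ is locally Lipschitz
from $L^2(Q)$ into $C([0,T];W^0)^2$ and $\Crit$ is compact. For the second part, use
$\|P^n-I_hp_u(t_n)\|_{L^2}\le\err(u)$, together with \eqref{interp} and the Lipschitz
continuity of $p_u$ in time.
\end{proof}

\begin{lemma}[{\L}ojasiewicz inequalities]\label{lem:loj}
There are $\theta\in(0,1]$ and $C$ with the following property. If $v$ lies in a given
bounded subset of $L^2(Q)$ and $\nabla j(v)$ is sufficiently small, then some
$u\in\Crit$ satisfies
\[
\|v-u\|_{L^2(Q)}\le C\|\nabla j(v)\|_{L^2(Q)}^\theta,\qquad
|j(v)-j(u)|\le C\|\nabla j(v)\|_{L^2(Q)}^{1+\theta}.
\]
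Every strict local minimizer of $j$ is isolated in $\Crit$.
\end{lemma}

\begin{proof}
We use the following result of \cite{Lo}. If $\varphi$ is real analytic near
$0\in\R^n$ and $\nabla\varphi(0)=0$, then for some $\theta\in(0,1]$ and all small $\xi$,
\begin{equation}\label{loj}
\operatorname{dist}(\xi,\{\nabla\varphi=0\})\le C|\nabla\varphi(\xi)|^\theta,\qquad
|\varphi(\xi)-\varphi(0)|\le C|\nabla\varphi(\xi)|^{1+\theta}.
\end{equation}

Fix $u^*\in\Crit$. The kernel $F$ of $\nabla^2j(u^*)$ is finite dimensional, and the
Hessian is invertible on $F^\perp$. For small $\xi\in F$, the implicit function theorem
gives an analytic map $V(\xi)\in u^*+\xi+F^\perp$ with $V(0)=u^*$ and
$\nabla j(V(\xi))\in F$. The function $\varphi=j\circ V$ satisfies
$\nabla\varphi(\xi)=\nabla j(V(\xi))$.

Let $v$ be near $u^*$, and let $\xi$ be the projection of $v-u^*$ on $F$. Then
$\|v-V(\xi)\|\le C\|\nabla j(v)\|$. Consequently
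$|\nabla\varphi(\xi)|\le C\|\nabla j(v)\|$ and
$|j(v)-\varphi(\xi)|\le C\|\nabla j(v)\|^2$. The second inequality in \eqref{loj} shows
that $j=j(u^*)$ at all critical points near $u^*$, which proves the last claim. Both
estimates near $u^*$ now follow from \eqref{loj}.

Finitely many such neighborhoods cover $\Crit$. A bounded sequence with
$\nabla j(v)\to0$ approaches $\Crit$, because $v\mapsto p_v$ is compact. This completes
the proof.
\end{proof}

\begin{lemma}[Existence]\label{lem:exist}
Let $O\subset L^2(Q)$ be an open ball with $\Crit\cap\partial O=\emptyset$ and
$\deg(\nabla j/\lambda,O,0)\ne0$. For small $\eta$, each scheme has an $R_0$-bounded
solution with $U\in O$.
\end{lemma}

\begin{proof}
Choose $R_1>\sup_{\mathcal Z}\|w\|_3$ and set
\[
\mathcal O=\{(y,p)\in X:\ p/\lambda\in O,\ \|y\|_0<R_0,\ \|(y,p)\|_3<R_1\}.
\]
We use three compact homotopies with parameter $\vartheta\in[0,1]$.

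The first is $(1-\vartheta)\K+\vartheta\K^\sharp$. Let $(y,p)$ be a fixed point, put
$u=p/\lambda$, and write $\K=(\K_1,\K_2)$. Then
\[
y-y_u=(1-\vartheta)\big(\K_1(y,p)-\K_1(y_u,p)\big),
\]
so $y=y_u$ by Lemma \ref{lem:gron}. Next,
$p-p_u=(1-\vartheta)(\K_2(y,p)-\K_2(y,p_u))$, so $p=p_u$. Thus the fixed points lie in
$\mathcal Z$, and none lies on $\partial\mathcal O$.

The second is $(y,p)\mapsto(\vartheta y_{p/\lambda},p_{p/\lambda})$. Its fixed points
are the pairs $(\vartheta y,p)$ with $(y,p)\in\mathcal Z$, and these also avoid
$\partial\mathcal O$. At $\vartheta=0$ the map is $\mathcal B\mathcal A$, where
$\mathcal A(y,p)=p/\lambda$ and $\mathcal Bu=(0,p_u)$. The reverse composition is
$\mathcal A\mathcal B=I-\nabla j/\lambda$ on $L^2(Q)$. By the commutativity and excision
properties of the fixed point index \cite{GD},
\[
\deg(I-\K,\mathcal O,0)=\deg(\nabla j/\lambda,O,0)\ne0 .
\]

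The third is $(1-\vartheta)\K+\vartheta\K_h$. By Lemma \ref{lem:cons}, its fixed points
in $\overline{\mathcal O}$ are bounded in $X_*$, and hence satisfy
$\|w-\K w\|_3\le C\eta^{1/3}$. Since $\K$ is compact,
$\inf_{\partial\mathcal O}\|w-\K w\|_3>0$. For small $\eta$ we conclude that
$\deg(I-\K_h,\mathcal O,0)\ne0$.
\end{proof}

\begin{theorem}[Convergence of the schemes $\mathbf S1$--$\mathbf S3$]\label{thm:main}
Let $d\le3$ and $\epsilon,\lambda,T>0$, and assume \eqref{data}. There are $R_0>0$ and
$\theta\in(0,1]$, depending only on the data, such that the following holds for each
scheme, each $R\ge R_0$ and all sufficiently small $\dt+h^2$.
\begin{enumerate}
\item[(a)] The scheme has an $R_0$-bounded solution. Every solution of $\mathbf S1$ is
$R_0$-bounded.
\item[(b)] For every $R$-bounded solution there is $u\in\Crit$ with
\begin{equation}\label{main}
\err(u)\le C(\dt+h^2)^\theta,\qquad|j(U)-j(u)|\le C(\dt+h^2)^{1+\theta}.
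\end{equation}
\item[(c)] If $u$ is a strict local minimizer of $j$, then some $R_0$-bounded solution
satisfies \eqref{main} with this $u$.
\end{enumerate}
The constant $C$ and the bound on $\dt+h^2$ depend on the data and on $R$. In
\textup{(c)} they also depend on $u$.
\end{theorem}

\begin{proof}
We use two results of \cite{Am} on $C^1$ functionals on a Hilbert space whose gradient
is a compact perturbation of the identity. If the functional is coercive and its
critical set is bounded, then the gradient has degree $1$ on large balls. At an isolated
critical point that is a local minimum, the gradient has degree $1$ on small balls.

Part (a) follows from the first result and Lemmas \ref{lem:apriori} and
\ref{lem:exist}. For (b), the controls $U$ are bounded and
$\|\nabla j(U)\|\le C\eta$ by \eqref{crit}. Lemma \ref{lem:loj} gives $u\in\Crit$ with
$\|U-u\|\le C\eta^\theta$ and $|j(U)-j(u)|\le C\eta^{1+\theta}$, and we apply
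\eqref{equiv}.

In (c), the point $u$ is isolated in $\Crit$ by Lemma \ref{lem:loj}. The second result
and Lemma \ref{lem:exist} give a solution with $U$ in a small fixed ball around $u$. For
small $\eta$, the critical point found in the proof of (b) must then be $u$.
\end{proof}

\begin{theorem}[Convergence with full order]\label{thm:nondeg}
Under the assumptions of Theorem \ref{thm:main}, fix a scheme and $R\ge R_0$.
\begin{enumerate}
\item[(a)] Let $u\in\Crit$ be nondegenerate. There is $r>0$ such that, for small
$\dt+h^2$, exactly one $R$-bounded solution has $\|U-u\|_{L^2(Q)}<r$. It satisfies
\eqref{main} with $\theta=1$.
\item[(b)] Fix $\epsilon,\lambda,T$ and $y_0$. For $\yd$ in an open dense subset of
$\mathcal T$, all critical points are nondegenerate. For such $\yd$ and small
$\dt+h^2$, the $R$-bounded solutions are in one-to-one correspondence with the finite
set $\Crit$, and \eqref{main} holds with $\theta=1$.
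\end{enumerate}
\end{theorem}

\begin{proof}
(a) On a small ball around $u$ we have $\|v-u\|\le C\|\nabla j(v)\|$, and the degree of
$\nabla j/\lambda$ is $\pm1$. Lemma \ref{lem:exist} gives existence. Lemma
\ref{lem:crit} and Taylor's formula give the estimates.

Let $w$ and $w'$ be two such solutions. They are bounded in $X_*$ and within $C\eta$ of
$w^*=(y_u,p_u)$ in $\|\cdot\|_0$, so they tend to $w^*$ in $X$. The kernel of
$I-\K'(w^*)$ consists of solutions of \eqref{lin} and is therefore trivial. As
$\K'(w^*)$ is compact, $I-\K'(w^*)$ is invertible. For small $\eta$ this gives
\[
\|w-w'\|_3\le C\|(I-\K)w-(I-\K)w'\|_3=C\|(\K_h-\K)w-(\K_h-\K)w'\|_3 .
\]
A cubic polynomial map bounded by $K$ on a ball is Lipschitz with constant $CK$ on the
concentric ball of half the radius. By Lemma \ref{lem:cons}(ii), the right side is thus
at most $C\eta^{1/3}\|w-w'\|_*$. By Lemma \ref{lem:cons}(i),
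\[
\|w-w'\|_*=\|\K_hw-\K_hw'\|_*\le C\|w-w'\|_3 .
\]
Hence $w=w'$ for small $\eta$.

(b) We follow the transversality method of \cite{Sm,ST}. Consider the smooth map
$\mathcal G(u,\yd)=\nabla j(u)$ on the separable space $L^2(Q)\times\mathcal T$. Its
derivative in $u$ is Fredholm of index zero, so the range of $D\mathcal G$ is closed.
Suppose $v$ is orthogonal to this range, and let $z$ be the linearized state in the
direction $v$. For all $\phi\in\mathcal T$,
\[
0=(D_{\yd}\mathcal G\,\phi,v)=-(\phi,z),
\]
so $z=0$ and $v=0$. Thus $\mathcal G^{-1}(0)$ is a manifold, and its projection to
$\mathcal T$ is a smooth Fredholm map of index zero. By the Sard--Smale theorem, its
regular values are dense. They are exactly the targets whose critical points are all
nondegenerate.

This set of targets is open. Indeed, if $\yd_n\to\yd$, then Lemma
\ref{lem:apriori}(i) and the compactness of $\mathbb V\subset L^2(Q)$ show that critical
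points for $\yd_n$ subconverge to a critical point for $\yd$. The last claim follows
from (a) and Theorem \ref{thm:main}(b).
\end{proof}

\begin{remark}
For $\mathbf S2$ and $\mathbf S3$ we do not exclude further solutions whose maximum norm
tends to infinity as $\eta\to0$. We also do not claim that every point of a continuum
of minimizers is approximated. The exponent $\theta$ and the dependence of $C$ on
$\epsilon$ are not explicit.
\end{remark}

\section{Sharpness of the Convergence Rate}\label{sec:sharp}

We write $\alpha\asymp\beta$ if $\alpha/\beta$ stays between two positive constants.

\begin{theorem}[Loss of order]\label{thm:sharp}
Let $d=1$. Fix one of the schemes, an odd integer $m\ge3$ and $\epsilon_0>0$. There are
$\epsilon\in(0,\epsilon_0)$, $T,\lambda>0$, $\ell\in\mathbb N$ and
$\psi\in C_c^\infty(0,T)$ with the following properties. For $y_0=0$ and
$\yd=\psi(t)\cos(\ell\pi x)$, the OCP has exactly one global minimizer $u$, and
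$y_u,p_u\in C^\infty(\overline Q)$. For all sufficiently small $\dt+h^2$,
\[
\inf\err(u)\asymp(\dt+h^2)^{1/m},
\]
where the infimum is taken over all solutions of the scheme.
\end{theorem}

The idea is as follows. The state $y=0$ is unstable. When control is expensive and $T$
is long, the affordable trajectories are close to the time shifts of a single unstable
orbit. The target allows us to shape the cost along this one-parameter family, and we
give it a very flat minimum.

Choose $\ell$ large and put $\mu=\pi^2\ell^2$ and $\zeta=\sqrt2\cos(\ell\pi x)$. Choose
$\epsilon<\epsilon_0$ with $2\epsilon^2\mu$ close to $1$ and
\begin{equation}\label{eps}
2\epsilon^2\mu>1\ \text{ for }\mathbf S1,\qquad
2\epsilon^2\mu<1\ \text{ for }\mathbf S2,\mathbf S3 .
\end{equation}
Then $\sigma=\mu-\epsilon^2\mu^2$ is positive. The operator $B=\epsilon^2A^2-A+\sigma$
has kernel $\R\zeta$, and its other eigenvalues are positive. Let
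$\Pi v=(v,\zeta)\zeta$. For some $\kappa\in(0,\sigma/2]$, all $t>0$ and $0\le r\le3$,
\begin{equation}\label{semi}
\begin{aligned}
|e^{-tB}(I-\Pi)v|_{s+r}&\le Ct^{-r/4}e^{-\kappa t}|v|_s,\\
|e^{-tB}v|_{s+r}&\le C(1+t^{-r/4})|v|_s .
\end{aligned}
\end{equation}
We shift the time interval to $[-T,0]$, so that $y(-T)=0$ and $p(0)=0$, and we take
\[
\lambda=e^{2\sigma T}/(2\sigma).
\]

\subsection{A degenerate optimal control}

\begin{lemma}\label{lem:deg}
For all large $T$ there are functions $\psi_T\in C_c^\infty(-1,0)$, bounded in $C^1$
uniformly in $T$, such that the OCP with $\yd=\psi_T\zeta$ has exactly one global
minimizer $u$. There is also a solution $(z,q)$ of \eqref{lin}, with
$(y,p)=(y_u,p_u)$, for which the following holds.
\begin{enumerate}
\item[(a)] With $C$ independent of $T$,
\begin{gather*}
|e^{-\sigma t}y(t)-\zeta|_0+|e^{-\sigma t}z(t)-\zeta|_0
\le C\big(e^{\sigma t/2}+e^{-\kappa(t+T)}\big),\\
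\int_{-T}^02\sigma e^{-2\sigma(t+T)}\big(e^{\sigma t}p(t),\zeta\big)\,dt=1,
\end{gather*}
and the last identity also holds with $q$ in place of $p$.
\item[(b)] Fix $T$. Suppose that along a sequence $\eta\to0$, $U\to u$ in $L^2(Q)$,
$\|\nabla j(U)\|=O(\eta)$ and $|(\nabla j(U),q/\lambda)|\asymp\eta$. Then
$\|U-u\|\asymp\eta^{1/m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: rescaling.} Let $H=L^2(0,\infty;L^2(\Omega))$, and let
$v_0=\sqrt{2\sigma}e^{-\sigma t}\zeta$, a unit vector of $H$. To $v\in H$ we associate
the control $\lambda^{-1/2}v(\cdot+T)$ on $(-T,0)$. Let $\mathcal Y$ be the space of
continuous $y:(-\infty,0]\to W^0$ with finite norm $\sup_te^{-\sigma t/2}|y(t)|_0$.

The state, extended by zero to $t<-T$, solves $y+\N(y)=\Lambda_Tv$, where
\begin{align*}
\N(y)(t)&=\int_{-\infty}^te^{(t-r)(\sigma-B)}A\,y(r)^3\,dr,\\
\Lambda_Tv(t)&=e^{\sigma t}\int_0^{(t+T)_+}\sqrt{2\sigma}\,e^{-\sigma r}
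e^{-(t+T-r)B}v(r)\,dr .
\end{align*}
Put $\Lambda_\infty v=(v,v_0)e^{\sigma t}\zeta$. Use \eqref{semi}, the embedding
$L^2(0,1)\subset W^{-1}$ and the Cauchy--Schwarz inequality. For $t\le0$ they give
\begin{equation}\label{LN}
\begin{gathered}
|\Lambda_Tv(t)-\Lambda_\infty v(t)|_0\le Ce^{\sigma t}e^{-\kappa(t+T)}\|v\|_H,\\
|\N(y)(t)|_0\le Ce^{3\sigma t/2}\|y\|_{\mathcal Y}^3 .
\end{gathered}
\end{equation}
The second bound also holds for the trilinear form associated with $\N$. Since
$\kappa\le\sigma/2$, the first shows that $\Lambda_T\to\Lambda_\infty$ in the operator
norm from $H$ to $\mathcal Y$.

For $y,z\in\mathcal Y$ and $\varphi(t)=e^{-\sigma t/2}|z(t)|_0$ we have
\[
e^{-\sigma t/2}|\N'(y)z(t)|_0\le C\|y\|_{\mathcal Y}^2
\int_{-\infty}^t\big(1+(t-r)^{-1/2}\big)e^{\sigma r/2}\varphi(r)\,dr .
\]
By Lemma \ref{lem:gron}, $I+\N$ is injective. Iterating the H\"older estimate in the
proof of that lemma gives $\|\N'(y)^n\|^3\le C^n/n!$, so $I+\N'(y)$ is invertible. Hence
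$\mathcal S=(I+\N)^{-1}$ is analytic on the range of $I+\N$, which is open.

\emph{Step 2: the unstable orbit.} For small complex $s$, the function
$y_s=\mathcal S(se^{\sigma t}\zeta)$ is defined by the inverse function theorem, and it
is holomorphic and odd in $s$. Let $\Gamma(s)=y_s(0)=s\zeta+O(s^3)$. By translation
invariance, $y_s(t)=\Gamma(se^{\sigma t})$. Thus $\gamma(t)=\Gamma(e^{\sigma t})$ is
holomorphic in a left half-plane and solves the uncontrolled CH equation there.

This solution continues to all real $t$. It is bounded in $H^1(0,1)\subset W^0$ because
its energy decreases. Consequently $y_s$ exists for all real $s$, and
\[
y_s=\pm\gamma(\cdot+\xi)\qquad\text{for }s=\pm e^{\sigma\xi}.
\]
The contraction argument for local existence in $W^0$ also works for complex times
$t_0+\tau$ with $|\arg\tau|<\pi/4$ and $|\tau|<\tau_0$; cf.\ \cite{He}. The radius
$\tau_0$ and the resulting bound depend only on $\sup_\R|\gamma|_0$. So $\gamma$ extends
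to a bounded holomorphic function on a strip around $\R$. It follows that
\[
\omega(\xi)=e^{-\sigma\xi/2}(\gamma(\xi),\zeta)
\]
is holomorphic on this strip, is $O(e^{-\sigma|\operatorname{Re}\xi|/2})$, and is not
identically zero.

\emph{Step 3: choice of the target.} For $\psi\in C_c^\infty(-1,0)$, define
\[
\Psi_\psi(s)=\int_{-1}^0\psi(t)(y_s(t),\zeta)\,dt,\qquad
g_\psi(s)=\frac{s^2}2+\frac12\int_{-\infty}^0\|y_s(t)\|_{L^2}^2\,dt-\Psi_\psi(s).
\]
The function $\Psi_\psi$ is smooth, odd and bounded, and
\begin{equation}\label{conv}
e^{-\sigma\xi/2}\Psi_\psi(e^{\sigma\xi})
=\int_{-1}^0\psi(t)e^{\sigma t/2}\omega(t+\xi)\,dt .
\end{equation}
The functions \eqref{conv} are dense in $H^{m+2}(\R)$, by the argument of Wiener's
theorem on translates \cite{Wi}. Indeed, let $\phi$ be orthogonal to all of them. The
analytic function $t\mapsto(\phi,\omega(t+\cdot))_{H^{m+2}}$ vanishes on $(-1,0)$, and
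hence on $\R$. The Fourier transform of $\omega$ is real analytic and nonzero, so it
vanishes only on a null set. Therefore $\phi=0$.

It follows that for every odd $\chi\in C_c^\infty(\R\setminus\{0\})$ and every
$\delta>0$ there is $\psi$ with
\begin{equation}\label{dense}
|\Psi_\psi(s)-\chi(s)|\le\delta|s|^{1/2}\ \text{ on }\R,\qquad
\|\Psi_\psi-\chi\|_{C^{m+1}[1/2,3/2]}\le\delta .
\end{equation}
In particular, the linear map $\psi\mapsto(\Psi_\psi^{(l)}(1))_{l=1}^m$ is onto $\R^m$.
Fix $\psi_1,\dots,\psi_m$ with $\Psi_{\psi_i}^{(l)}(1)=\delta_{il}$.

Take $\varrho\in C_c^\infty(\frac12,\frac32)$ with $0\le\varrho\le1$ and $\varrho=1$
near $1$. Let $\chi$ be the odd function that equals $\varrho\,(g_0+1-(s-1)^{m+1})$ for
$s>0$, where $g_0$ is $g_\psi$ with $\psi=0$. Then $g_0-\chi=-1+(s-1)^{m+1}$ near $s=1$.
Also $g_0-\chi>-1$ for $s\ne1$, and $g_0-\chi\ge s^2/2$ outside $(\frac12,\frac32)$.

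Apply \eqref{dense} with $\delta$ small. Then add a combination of the $\psi_i$, with
coefficients $O(\delta)$, to cancel the first $m$ derivatives of $g_\psi$ at $1$. We
obtain $\psi_*$ and a closed interval $I$ with $1$ in its interior such that
\begin{equation}\label{flat}
g_{\psi_*}^{(l)}(1)=0\ \ (1\le l\le m),\qquad\min_Ig_{\psi_*}^{(m+1)}>0,\qquad
g_{\psi_*}(1)<\inf_{\R\setminus I}g_{\psi_*}.
\end{equation}

\emph{Step 4: finite $T$.} For $c\in[-1,1]^m$ let $\psi_c=\psi_*+\sum_ic_i\psi_i$, and
put
\[
j_T(v)=\tfrac12\|v\|_H^2+\tfrac12\|\mathcal S\Lambda_Tv\|^2
-(\mathcal S\Lambda_Tv,\psi_c\zeta).
\]
The last norm and product are those of $L^2(\Omega\times(-\infty,0))$. The functional
$j_T$ differs from the cost of the associated control by a constant and by the term
$\frac12\int_T^\infty\|v\|_{L^2}^2\,dt$. So minimizing $j_T$ is equivalent to the OCP.
All $v$ with $j_T(v)\le j_T(0)$ lie in a ball whose radius $\rho>2$ is independent of
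$T$ and $c$.

Write $v=sv_0+v'$ with $v'\perp v_0$. The operator $\Lambda_\infty$ maps bounded sets
into compact segments in the domain of $\mathcal S$. Hence, as $T\to\infty$,
\[
j_T(v)\longrightarrow\tfrac12\|v'\|_H^2+g_{\psi_c}(s),
\]
with all derivatives in $(v,c)$, uniformly for $|s|,\|v'\|\le\rho$. For large $T$, the
Hessian in $v'$ is therefore at least $\frac12$. For each $(s,c)$ there is a unique
minimizer $v_T(s,c)=sv_0+v'$, and it is interior. By the implicit function theorem,
$v_T(s,c)\to sv_0$ and $g_T(s,c):=j_T(v_T(s,c))\to g_{\psi_c}(s)$ with all derivatives.

In particular, $(\partial_s^lg_T(1,c))_{l=1}^m\to-c$ uniformly in $c$. By Brouwer's
theorem this map has a zero $c_T$, and $c_T\to0$. Set $\psi_T=\psi_{c_T}$ and suppress
$c_T$ from the notation. For large $T$, the properties \eqref{flat} hold for $g_T$ on
$[-\rho,\rho]$. Thus $v^*=v_T(1)$ is the only global minimizer of $j_T$, and
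$|g_T'(s)|\asymp|s-1|^m$ near $s=1$.

Let $\dot v=\partial_sv_T(1)$. We have
\[
\nabla j_T(v_T(s))=g_T'(s)v_0,\qquad(v^*,v_0)=(\dot v,v_0)=1 .
\]
Since $g_T''(1)=0$, differentiation gives $\nabla^2j_T(v^*)\dot v=0$. Both $v^*$ and
$\dot v$ vanish on $(T,\infty)$, because $\nabla j_T(v)=v$ there. Let $u$ and $q/\lambda$
be the controls associated with $v^*$ and $\dot v$. Then $y=\mathcal S\Lambda_Tv^*$ and
$z=\mathcal S'(\Lambda_Tv^*)\Lambda_T\dot v$ are bounded in $\mathcal Y$ uniformly in
$T$. The estimate in (a) follows from \eqref{LN}. The two identities in (a) restate
$(v^*,v_0)=(\dot v,v_0)=1$.

For (b), let $v$ correspond to $U$, with $v=0$ on $(T,\infty)$, and let $s=(v,v_0)$.
Convexity in $v'$ gives $\|v-v_T(s)\|\le2\|\nabla j_T(v)\|=O(\eta)$. Since
$\nabla^2j_T(v^*)\dot v=0$ and $v\to v^*$,
\[
(\nabla j(U),q/\lambda)=(\nabla j_T(v),\dot v)=g_T'(s)+o(\eta).
\]
Hence $|s-1|\asymp\eta^{1/m}$. Finally,
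$|s-1|\le\|v-v^*\|\le C(|s-1|+\eta)$.
\end{proof}

\subsection{The leading term of the error}

Let $u,y,p,z,q$ be as in Lemma \ref{lem:deg}. Since $y_0=0$ and $\yd$ is smooth with
values in every $W^s$, repeated use of Lemma \ref{lem:smooth} shows that $y,p,z,q$
belong to $C^\infty([-T,0];W^s)$ for all $s$. Put
$\Theta(y)=(\partial_1\Phi-\partial_2\Phi)(y,y)$ and
\begin{align*}
a_1&=\tfrac12\big[-\epsilon^2A^2y_t+A(\Theta(y)y_t)-p_t/\lambda\big],&
b_1&=\tfrac1{12}\big[2\epsilon^2A^3y+A^2f(y)\big],\\
a_2&=\tfrac12\big[\epsilon^2A^2p_t+(f'(y)Ap)_t+\yd_t-y_t\big],&
b_2&=\tfrac1{12}\big[2\epsilon^2A^3p+f'(y)A^2p\big].
\end{align*}
With products taken in $L^2(Q)$, define
\[
a=(a_1,q)+(a_2,z),\qquad b=(b_1,q)+(b_2,z).
\]

\begin{lemma}\label{lem:exp}
Fix $T$. Along any sequence of discrete solutions with $\eta\to0$ and $\err(u)\to0$,
\[
(\nabla j(U),q/\lambda)=a\dt+bh^2+o(\eta).
\]
\end{lemma}

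\begin{proof}
The solutions are $R$-bounded for some $R$. By Lemma \ref{lem:crit}, $U\to u$ in
$L^2(Q)$, and $(Y,P)\to(y,p)$ in $\|\cdot\|_0$. Lemma \ref{lem:smooth} bounds $(Y,P)$ in
every norm $\|\cdot\|_s$. By interpolation the convergence holds in all these norms.
The scheme then shows that $(Y_t,P_t)\to(y_t,p_t)$ in all of them.

Define the residuals
\begin{align*}
r_1&=Y_t+\epsilon^2A^2Y+Af(Y)-P/\lambda,\\
r_2&=-P_t+\epsilon^2A^2P+f'(Y)AP+Y-\yd .
\end{align*}
The differences $e_1=Y-y_U$ and $e_2=P-p_U=\nabla j(U)$ are $O(\eta)$ in $\|\cdot\|_0$,
and $e_1(-T)=e_2(0)=0$. Up to terms that are $o(\eta)$ in $\|\cdot\|_{-2}$, they solve
\begin{align*}
\partial_te_1+\epsilon^2A^2e_1+A(f'(y)e_1)&=r_1,\\
-\partial_te_2+\epsilon^2A^2e_2+f'(y)Ae_2+f''(y)e_1Ap+e_1&=r_2 .
\end{align*}
Test the first equation with $q$ and the second with $z$, add them, and use \eqref{lin}.
The terms containing $e_1$ cancel, and we get
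\begin{equation}\label{dual}
(\nabla j(U),q/\lambda)=(r_1,q)+(r_2,z)+o(\eta).
\end{equation}

On $(t_n,t_{n+1})$ the scheme gives
\begin{align*}
r_1&=\epsilon^2(A^2Y-A_h^2Y^{n+1})+Af(Y)-A_hI_h\Phi(Y^n,Y^{n+1})-(P-P^n)/\lambda,\\
r_2&=\epsilon^2(A^2P-A_h^2P^n)+f'(Y)AP-I_h\big(f'(Y^n)A_hP^n\big)\\
&\qquad+(Y-Y^{n+1})+(\widehat Y^{n+1}-\yd).
\end{align*}
With $\vartheta=(t-t_n)/\dt$ we have $Y^n=Y-\vartheta\dt Y_t$ and
$Y^{n+1}=Y+(1-\vartheta)\dt Y_t$, and likewise for $P$. On functions bounded in every
$W^s$, we have $A_h=A-\frac{h^2}{12}A^2+O(h^4)$ and $I_h=I+O(h^4)$. Substitute these
expansions. The sawtooth function $\vartheta$ tends weakly to $\frac12$, so
\[
(r_1,q)=\dt(a_1,q)+h^2(b_1,q)+o(\eta),\qquad
(r_2,z)=\dt(a_2,z)+h^2(b_2,z)+o(\eta).
\]
Together with \eqref{dual}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:sign}
For all large $T$ we have $ab>0$.
\end{lemma}

\begin{proof}
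Put $(\tilde y,\tilde z)=e^{-\sigma t}(y,z)$ and $(\tilde p,\tilde q)=e^{\sigma t}(p,q)$.
These functions solve
\begin{align*}
\tilde y_t+B\tilde y&=-e^{2\sigma t}A\tilde y^3+2\sigma e^{-2\sigma(t+T)}\tilde p,\\
\tilde z_t+B\tilde z&=-3e^{2\sigma t}A(\tilde y^2\tilde z)
+2\sigma e^{-2\sigma(t+T)}\tilde q,\\
-\tilde p_t+B\tilde p&=-e^{2\sigma t}(3\tilde y^2A\tilde p+\tilde y)
+e^{\sigma t}\psi_T\zeta,\\
-\tilde q_t+B\tilde q&=-e^{2\sigma t}
(3\tilde y^2A\tilde q+6\tilde y\tilde zA\tilde p+\tilde z),
\end{align*}
with zero initial or terminal values. All bounds in this proof are uniform in $T$.

By Lemma \ref{lem:deg}(a), $\tilde y$ and $\tilde z$ are bounded in $W^0$. By
\eqref{semi},
\[
|\tilde p(t)|_2\le C\int_t^0\big(1+(r-t)^{-1/2}\big)e^{2\sigma r}
\big(1+|\tilde p(r)|_2\big)\,dr .
\]
Lemma \ref{lem:gron} bounds $\tilde p$ in $W^2$. The same argument then bounds
$\tilde q$ in $W^2$.

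The weight $\varpi_T=e^{2\sigma t}+e^{-2\sigma(t+T)}$ is bounded and integrable on
$(-T,0)$. Duhamel's formula and \eqref{semi} with $r=3$ therefore gain one derivative at
a time: first for $\tilde y,\tilde z$ up to $W^2$, and then for all four functions. So
all four are bounded in every $W^s$. In every $W^s$, the right sides of the first two
equations are $O(\varpi_T)$, and those of the last two are $O(e^{2\sigma t})$.

By \eqref{semi}, $(I-\Pi)\tilde p(t)=O(e^{\kappa t})$. The third equation gives
$(\tilde p(t),\zeta)=(\tilde p(-T),\zeta)+O(e^{2\sigma t})$. Inserting this in the
identity of Lemma \ref{lem:deg}(a), we find $(\tilde p(-T),\zeta)\to1$ as $T\to\infty$.
The same holds for $\tilde q$.

Now fix $\vartheta\in(0,1)$, put $t=-\vartheta T$, and let $T\to\infty$. Then
$\tilde y,\tilde z,\tilde p,\tilde q\to\zeta$ in $W^0$, and by interpolation in every
$W^s$. By the equations, $\tilde y_t,\tilde p_t\to0$.

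The time integrands of $a$ and $b$ are bounded. The terms coming from the cubic
nonlinearity, from $p_t/\lambda$ and from $\yd_t-y_t$ are $O(\varpi_T)$. In the other
terms the factors $e^{\pm\sigma t}$ cancel. Dominated convergence in $\vartheta$ gives
\begin{align*}
\frac aT&\to\frac\sigma2\big(-\epsilon^2\mu^2+\Theta(0)\mu\big)
+\frac\sigma2\big(\mu-\epsilon^2\mu^2\big)
=\frac{\sigma\mu}2\big(1+\Theta(0)-2\epsilon^2\mu\big),\\
\frac bT&\to\frac{\mu^2}6\big(2\epsilon^2\mu-1\big).
\end{align*}
Here $\Theta(0)=1,-1,-5$ for $\mathbf S1,\mathbf S2,\mathbf S3$ respectively. By
\eqref{eps}, both limits are positive for $\mathbf S1$, and both are negative for
$\mathbf S2$ and $\mathbf S3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Fix $T$ so large that Lemmas \ref{lem:deg} and \ref{lem:sign} apply. Consider any
sequence of discrete solutions with $\eta\to0$ and $\err(u)\to0$. By Lemma
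\ref{lem:crit}, $U\to u$ and $\|\nabla j(U)\|=O(\eta)$. By Lemmas \ref{lem:exp} and
\ref{lem:sign}, $|(\nabla j(U),q/\lambda)|\asymp\eta$. Lemma \ref{lem:deg}(b) and
\eqref{equiv} then give $\err(u)\asymp\eta^{1/m}$ along the sequence.

So no sequence of solutions with $\eta\to0$ can have $\err(u)/\eta^{1/m}\to0$. This is
the lower bound. By Theorem \ref{thm:main}(c), every sequence of meshes with $\eta\to0$
eventually carries solutions with $\err(u)\to0$. This gives the upper bound. Shifting
time back to $[0,T]$ completes the proof.
\end{proof}

\begin{remark}
The control $u$ is isolated in $\Crit$. For these data, the first estimate in
\eqref{main} therefore fails for every $\theta>1/m$.
\end{remark}

\begin{remark}
The assumption of bounded $f'$ in \cite{GM} does not restore \eqref{GMest}. Truncate the
nonlinearity outside an interval that contains the range of $y_u$ in its interior. Then
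$(y_u,p_u)$ still solves the optimality system, and the discrete solutions close to it
are unchanged. The lower bound of Theorem \ref{thm:sharp} therefore persists.
\end{remark}

\section{Conclusions}

For the cubic CH equation on the unit cube in dimension $d\le3$, with data satisfying
\eqref{data}, the three schemes are solvable on fine meshes. Their uniformly bounded
solutions, which for $\mathbf S1$ are all solutions, approach the set of exact solutions
at an algebraic rate in the maximum norm. No second order condition or mesh ratio
restriction is needed. The order $\dt+h^2$ holds at nondegenerate critical points, and
hence for generic targets. At a degenerate minimizer the exponent can be arbitrarily
small, even when the data are smooth and the optimal control is unique. Our examples use
large $\lambda$, and we leave open which exponents occur for a prescribed small
$\lambda$.

\end{document}
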